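# Oblique Decision Trees Explain k-Means at a Sublinear Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-means clustering can be explained by a decision tree with $k$ leaves, at some loss in cost. If each node tests one coordinate, the worst-case loss factor lies between $\Omega(k)$ and $O(k\log\log k)$. For nodes that test arbitrary hyperplanes, no better dimension-free upper bound was known. We prove that such *oblique* trees break the linear barrier. For an absolute constant $\eta>0$, every $k$-means clustering in every dimension is explained by an oblique tree with exactly $k$ leaves at a loss of $O(k^{1-\eta})$. No assumption is made on the data or the centers. The tree peels caps off the convex hull of a small sample of centers, and a log-concavity argument shows that this peeling leaves no point far behind.

## 1 Introduction

The cells of a $k$-means clustering form a Voronoi diagram, and describing one cell may take $k-1$ hyperplanes. Dasgupta et al. (2020) proposed replacing the diagram by a decision tree with $k$ leaves, which uses $k-1$ tests in total. The worst-case factor by which this increases the cost is the *price of explainability*. For trees that test single coordinates, the price is at least $\Omega(k)$ (Gamlath et al., 2021) and at most $O(k\log\log k)$ (Gupta et al., 2023).

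There are two possible reasons for this large price: the cuts are parallel to the axes, and the partition is hierarchical. Dasgupta et al. raised the possibility of dropping the first restriction by using hyperplanes in several features, and oblique trees are used for clustering in practice (Gabidolla and Carreira-Perpiñán, 2022). To our knowledge, it has remained open whether they improve the worst-case price at all. We show that they improve it by a polynomial factor.

**Theorem (Informal).** *Every $k$-means clustering can be replaced by an oblique tree with $k$ leaves whose cost is larger by a factor of at most $O(k^{1-\eta})$.*

Table 1 compares this with earlier bounds. The result does not follow from combining dimension reduction with the bound of Charikar and Hu (2022). Mapping $k$ equidistant centers into $d$ dimensions distorts squared distances by a factor $\Omega(k^{2/d})$, which cancels their gain.

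| Reference | Cuts | Price with $k$ leaves |
|---|---|---|
| Dasgupta et al. (2020) | axis-parallel | $O(k^2)$ |
| Charikar and Hu (2022) | axis-parallel | $k^{1-2/d}\,\mathrm{poly}(d\log k)$ |
| Gupta et al. (2023) | axis-parallel | $O(k\log\log k)$ |
| Gamlath et al. (2021) | axis-parallel | $\Omega(k)$ |
| **Theorem 1** | **oblique** | $O(k^{1-\eta})$ |

*Table 1: The price of explainability for $k$-means in $\mathbb R^d$.*

Section 2 reviews related work, and Section 3 gives definitions and tools. The results are stated in Section 4 and the construction is outlined in Section 5. Full proofs are in the appendix.

## 2 Related works

**Axis-parallel trees.** The $O(k^2)$ bound of Dasgupta et al. was improved in low dimensions by Laber and Murtinho (2021). It was reduced to nearly linear by Makarychev and Shan (2021), Gamlath et al. (2021), Esfandiari et al. (2022) and Charikar and Hu (2022). We use two ideas from this line of work. A random cut should keep a margin from the centers. Also, as in Charikar and Hu, a mistake can be charged to a nearby center instead of to the diameter of a node.

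**Other explanations.** Extra leaves lower the price considerably (Frost et al., 2020; Makarychev and Shan, 2022). We allow none, and this causes the main difficulty in our proof. Gabidolla and Carreira-Perpiñán (2022) and Lawless and Günlük (2023) give optimization methods for oblique and polyhedral explanations.

**Geometric tools.** We use random projection (Johnson and Lindenstrauss, 1984), random sampling in the style of Clarkson and Shor (1989), and randomly shifted grids (Arora, 1998).

## 3 Preliminaries

**Definition 1.** An *oblique tree* is a binary tree with an affine function $\ell$ at each internal node. A point $x$ moves right if $\ell(x)>0$ and left otherwise. The tree *explains* a finite set $\mathcal C$ of centers if exactly one center reaches each leaf. We then write $T(x)$ for the center in the leaf of $x$.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure. We put $\Lambda=\log k$, and $\widetilde O$ hides powers of $\Lambda$. A *dyadic* number is an integer power of two. "W.h.p." means with probability $1-o(1)$ as $k\to\infty$.

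We need the following facts.

**Fact 1** (Prékopa, 1973). If $S\subset\mathbb R^m\times\mathbb R$ is convex, then $u\mapsto\gamma\{g:(g,u)\in S\}$ is log-concave.

**Fact 2.** Let $g$ be Gaussian, conditioned on a convex set $\Omega$. If $F\ge0$ is concave on $\Omega$, then $\Pr(F(g)<u)\le u/\mathbb EF(g)$.

Indeed, $G(u)=\Pr(F\ge u)$ is log-concave with $G(0)=1$. Hence $G(iu)\le G(u)^i$, and $\mathbb EF\le u\sum_{i\ge0}G(iu)\le u/(1-G(u))$.

**Fact 3** (Borell, 1974). For $g$ as in Fact 2 and any vector $v$, we have $\mathbb E|\langle g,v\rangle|\ge c_0(\mathbb E\langle g,v\rangle^2)^{1/2}$, where $c_0>0$ is absolute.

**Fact 4** (Nazarov, 2003; see Chernozhukov et al., 2017). Take at most $k$ jointly Gaussian variables with unit variances and arbitrary means. Their maximum lies in a given interval of length $\kappa$ with probability at most $\kappa(\sqrt{2\log k}+2)$. The same holds for their minimum.

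## 4 Main results

**Theorem 1.** *There is an absolute constant $\eta>0$ with the following property. For every $d$, every finite $X\subset\mathbb R^d$ and every set $\mathcal C\subset\mathbb R^d$ of $k$ centers, some oblique tree explains $\mathcal C$ and satisfies*
$$\sum_{x\in X}|x-T(x)|^2\le O(k^{1-\eta})\sum_{x\in X}\min_{c\in\mathcal C}|x-c|^2 .$$

The implied constant is absolute. The tree is built in rounds, each of which greatly reduces the diameter of the center sets. The next theorem describes one round.

**Theorem 2.** *There are absolute constants $a,\eta>0$ such that the following holds for all large $k$. Let $N$ be the dyadic number in $[k^a,2k^a)$, and let $m=\lceil100\log k\rceil$. Let $\mathcal C\subset\mathbb R^m$ have at most $k$ points and diameter at most $1$. Let $\mu$ be a probability measure on $\mathcal C$ with $\mu(c)\ge1/(2k)$ for all $c$. Let $\rho\in[e^{-N^4},1]$ satisfy*
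$$\sum_{0<|c-c'|\le\rho}\mu(c)\mu(c')\le N^{-3}.$$
*Suppose each point $x$ of a finite dataset has a designated center $c_x\in\mathcal C$ at distance $r_x$, and that $\sum_{x:c_x=c}r_x^2\le\mu(c)W$ for all $c$. Then there is an oblique tree such that:*

1. *The centers in each leaf form a nonempty set of diameter at most $\rho$.*
2. *Every point within distance $\rho/k^4$ of a center reaches the same leaf as that center.*
3. *Let $\mathrm{err}(x)$ be the largest distance from $c_x$ to a center in the leaf of $x$. The sum of $\mathrm{err}(x)^2$ over all $x$ separated from $c_x$ is at most $k^{1-\eta}W$.*

## 5 Clustering with oblique trees

We outline the proof of Theorem 2. A random grid explains $k'$ centers at price $\widetilde O(k')$. The aim is therefore to split the centers cheaply into groups of size $k/N^{\Omega(1)}$.

**Step 1: Peeling caps.** We sample $O(N)$ centers, called *anchors*. We repeatedly choose a Gaussian direction and cut between the two highest remaining anchors. Each resulting cell contains one anchor and only a small share of the other centers.

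**Step 2: Controlling the cuts.** Three properties are needed.

- *No point is left behind.* A point might survive while all anchors near it are removed. Once they are gone, however, it sticks out of the remaining convex hull. We show that it is then cut off before its distance to the remaining anchors grows by more than $N^{O(1)}$.
- *Few centers are near a cut.* The density of centers at a cut is controlled by the mass that the cut removes.
- *Those centers lie near a small net.* A convex set of Gaussian measure $N^{-O(1)}$ is very thin in only $O(1)$ directions. Consequently, almost all centers near a cut are close to one of $N^{O(1)}$ points.

**Step 3: Perturbing the cuts.** We move each cut slightly, so that it keeps a margin from the centers, and then split each cell by a random grid.

**Step 4: Bounding the cost.** A point that is relatively far from its center pays a factor $N^{O(1)}$, by the first property. For the other points, the margins make a mistake unlikely. The net almost always provides a nearby substitute center in the same cell. The total price is $\widetilde O(k/N^{1/20})+N^{O(1)}$.

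## 6 Conclusion

The linear price of explainable $k$-means is not forced by the tree structure, since arbitrary hyperplanes reduce it by a polynomial factor in every dimension. Our constant $\eta$ is very small and we have not optimized it. We do not determine the optimal exponent.

## References

- S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 1998.
- C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- M. Charikar and L. Hu. Near-optimal explainable k-means for all dimensions. *SODA*, 2022.
- V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable k-means and k-medians clustering. *ICML*, 2020.
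- H. Esfandiari, V. Mirrokni and S. Narayanan. Almost tight approximation algorithms for explainable clustering. *SODA*, 2022.
- N. Frost, M. Moshkovitz and C. Rashtchian. ExKMC: Expanding explainable k-means clustering. arXiv, 2020.
- M. Gabidolla and M. Carreira-Perpiñán. Optimal interpretable clustering using oblique decision trees. *KDD*, 2022.
- B. Gamlath, X. Jia, A. Polak and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. *NeurIPS*, 2021.
- A. Gupta, M. R. Pittu, O. Svensson and R. Yuan. The price of explainability for clustering. *FOCS*, 2023.
- W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- E. Laber and L. Murtinho. On the price of explainability for some clustering problems. *ICML*, 2021.
- C. Lawless and O. Günlük. Cluster explanation via polyhedral descriptions. *ICML*, 2023.
- K. Makarychev and L. Shan. Near-optimal algorithms for explainable k-medians and k-means. *ICML*, 2021.
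- K. Makarychev and L. Shan. Explainable k-means: don't be greedy, plant bigger trees! *STOC*, 2022.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

## A Proof of Theorem 1

We use $k$ only as an upper bound on $|\mathcal C|$, so we may assume it is large. Let $c_x$ be a center nearest to $x$.

**Step 1: Reducing the dimension.** With positive probability, a normalized Gaussian map $\Pi:\mathbb R^d\to\mathbb R^m$ satisfies $|\Pi(c-c')|\ge|c-c'|/2$ for all centers, and $\sum_x|\Pi(x-c_x)|^2\le4\sum_x|x-c_x|^2$. An oblique tree in $\mathbb R^m$ pulls back to one in $\mathbb R^d$, and
$$|x-T(x)|^2\le2|x-c_x|^2+8|\Pi(c_x-T(x))|^2.$$
It therefore suffices to work in $\mathbb R^m$, with $r_x=|x-c_x|$, and to achieve $\sum_x|c_x-T(x)|^2\le O(k^{1-\eta})\sum_xr_x^2$.

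**Step 2: One round.** Let $\Theta=k^{7N^3}$. Consider a node whose center set $\mathcal C'$ has diameter $D>0$, together with the data points that reached it with their own centers. Call such a point *active* if $D\Theta^{-3}\le r_x\le D$. Let $w$ be the sum of $r_x^2$ over the active points, and put
$$\mu_0(c)=\frac1{2|\mathcal C'|}+\frac1{2w}\sum_{x\text{ active},\,c_x=c}r_x^2 .$$
If $w=0$, take $\mu_0$ uniform.

Let $\rho_j=D\Theta^{-1}k^{-7j}$ for $1\le j\le N^3$. The intervals $(\rho_j/k^6,2\rho_j]$ are disjoint. So for some $\rho=\rho_j$, the pairs of centers with distance in $(\rho/k^6,2\rho]$ have $\mu_0\times\mu_0$ mass at most $N^{-3}$.

Join centers at distance at most $\rho/k^6$. The connected components have diameter at most $\rho/k^5$. Pick a representative of each component and give it the component's mass. If two distinct representatives are within distance $\rho$, all distances between their components lie in $(\rho/k^6,2\rho]$. Also $\rho/D\ge\Theta^{-2}\ge e^{-N^4}$. Thus Theorem 2 applies to the representatives, after rescaling by $D$.

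As data we use the active points with $r_x\ge\rho/k^5$. Each is within $2r_x$ of the representative of its center, so we can take $W=8w$.

By property 2, every center follows its representative. So does every point with $r_x<\rho/k^5$, which includes all points with $r_x<D\Theta^{-3}$. By property 1, each leaf has a nonempty center set of diameter at most $2\rho\le D/\Theta$. We recurse until each leaf has one center.

**Step 3: Summing over rounds.** Consider the round in which $x$ is separated from $c_x$. If $r_x>D$, then $|c_x-T(x)|\le r_x$. Otherwise $x$ is among the data of that round, and $|c_x-T(x)|\le\mathrm{err}(x)+2r_x$. Diameters shrink by a factor $\Theta$ per round, so each point is active in at most four rounds. Property 3 gives
$$\sum_x|c_x-T(x)|^2\le(64k^{1-\eta}+8)\sum_xr_x^2.\qquad\blacksquare$$

## B Proof of Theorem 2

Put $P=N^4$ and $\varepsilon=N^{-20}$. Exponents in expressions $N^{O(1)}$ will not depend on $a$. We choose $a$ last, small enough that all these expressions are at most $k^{1/4}$. Every fixed power of $\Lambda$ is $N^{o(1)}$.

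**Step 1: Peeling caps.** Make each center an anchor independently with probability $\min(1,N\mu(c))$. Let $Q$ be the set of anchors, and let $n=|Q|$ and $Q_1=Q$.

For $t=1,\dots,n$, draw a standard Gaussian $g_t$. Let $q_t$ maximize $\langle g_t,\cdot\rangle$ over $Q_t$, and set $Q_{t+1}=Q_t\setminus\{q_t\}$. Define
$$f_t(g)=\max_{q\in Q_t}\langle g,q\rangle,\qquad\Gamma_t=\{g:\langle g,q_t\rangle=f_t(g)\},\qquad\mathcal K_t=q_t+\mathrm{cone}(Q_{t+1}-q_t).$$

For $t<n$, a pair $(g,\xi)\in\Gamma_t\times\mathbb R$ defines a gap $\Delta=\langle g,q_t\rangle-f_{t+1}(g)$, a cut $\ell$, and two length scales:
$$\ell(x)=\langle g,x-q_t\rangle+\Big(\frac12+\frac\xi\Lambda\Big)\Delta,\qquad\sigma(x)=\sqrt{|x-q_t|^2+\Delta^2},\qquad z(x)=\mathrm{dist}(x,\mathcal K_t)+\Delta .$$

Each step $t<n$ has two *candidate* cuts. The first uses $g_t$. The second uses a fresh Gaussian conditioned on $\Gamma_t$. Each has its own standard normal $\xi$. Let $\mathcal F_t$ be generated by $Q$, the draws before step $t$, and $q_t$. Given $\mathcal F_t$, the two candidates are i.i.d. Given only $Q$, each candidate's direction is standard Gaussian.

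W.h.p. we have $1\le n\le2N$ and, by the hypothesis on $\rho$, the anchors are more than $\rho$ apart. Union bounds also show that w.h.p. all candidates satisfy
$$\gamma(\Gamma_t)\ge\frac1P,\quad|g|\le\Lambda,\quad|\xi|\le\frac\Lambda6,\quad|\langle g,q-q'\rangle|\ge\frac{|q-q'|}P\ \text{ for all }q,q'\in Q.\tag{1}$$

We record some consequences. For $j>t$ we have $\langle g,q_t-q_j\rangle\ge\max(\Delta,|q_t-q_j|/P)$. Hence
$$\frac\rho P\le\Delta\le\Lambda,\qquad\ell(q_t)\ge\frac{\sigma(q_t)}3,\qquad\ell(q_j)\le-\frac{\sigma(q_j)}{6P}\quad(j>t).\tag{2}$$
Let $y$ be the projection of a center $c$ onto $\mathcal K_t$. Writing $y-q_t$ as a conic combination gives $|y-q_t|\le P\langle g,q_t-y\rangle$. Therefore
$$\langle g,q_t-y\rangle\le\Lambda z(c)+|\ell(c)|,\qquad\frac{z(c)}2\le\sigma(c)\le2\Lambda P\big(z(c)+|\ell(c)|\big).\tag{3}$$

**Step 2: Controlling the cuts.** The three lemmas of this step are proved in Section B.1.

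**Lemma 1.** *There is $M=N^{O(1)}$ such that w.h.p. the following holds for every $q\in Q$ and every dyadic $s$. Let $t_2$ be the last index with $|q_{t_2}-q|\le Ms$. Either $t_2=n$, or at some step $\tau\le t_2$ both candidates satisfy $\ell(q)\ge\max(s,\sigma(q))/(36P)$.*

A center $c$ is *near* a candidate if $|\ell(c)|\le\sqrt\varepsilon\,z(c)$. For each candidate define
$$\varphi(c)=\sum_{s\in[\varepsilon,\sqrt\varepsilon]\text{ dyadic}}s^{-1}\,\mathbf 1\{|\ell(c)|\le s\,z(c)\}.$$
Let $U_t$ be the set of non-anchors $c$ with $\langle g_i,c\rangle<\langle g_i,q_i\rangle$ for all $i<t$. Step $t$ is *exceptional* if its first candidate has $\sum_{c\in U_t}\mu(c)\varphi(c)>N^{-1/4}$.

We choose the second candidate at exceptional steps and the first at all other steps. Write $L_t,\Delta_t,\sigma_t,z_t,\varphi_t$ for the cut and the associated quantities of the chosen candidate. Define
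$$A_t=\{c\notin Q:L_i(c)\le\sqrt\varepsilon\,z_i(c)\text{ for all }i<t\},\qquad D_t=\sum_{c\in A_t}\mu(c)\varphi_t(c).$$
Let $B_t=\{c\in A_t:L_t(c)\ge-\sqrt\varepsilon\,z_t(c)\}$ for $t<n$, and let $B_n=A_n$.

**Lemma 2.** *W.h.p., $\sum_{t<n}D_t^2\le N^{-1/5}$, and $\mu(B_t)\le N^{-1/2}$ for all $t\le n$.*

Put $M'=N^9M$.

**Lemma 3.** *For dyadic $\zeta$, there are sets $\mathcal N_\zeta$ determined by $Q$ such that w.h.p. the following holds. Each set has size $N^{O(1)}$. Outside a set of "wild" centers of mass at most $\varepsilon/(M'N^2)$, whenever $c$ is near a candidate we have $\mathrm{dist}(c,\mathcal N_\zeta)\le N^{1/20}\zeta$ for the dyadic $\zeta\in[z(c),2z(c))$.*

From now on, fix an outcome for which all these high-probability statements hold.

**Step 3: Perturbing the cuts.** By (3),
$$|L_t(c)|\le2\varepsilon\Lambda\sigma_t(c)\ \Longrightarrow\ \sigma_t(c)\le4\Lambda Pz_t(c)\text{ and }c\text{ is near }L_t.\tag{4}$$
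Let $J_t$ be the set of $c\in A_t$ satisfying the left side of (4). For $c\in J_t$, the term of $\varphi_t(c)$ with $s\in[2,4)\cdot\varepsilon\Lambda\sigma_t(c)/z_t(c)$ shows that $z_t(c)/(\varepsilon\sigma_t(c))\le4\Lambda\varphi_t(c)$.

Set $e_t(c)=3M'\sigma_t(c)$ if $c$ is wild, and $e_t(c)=N^{1/15}z_t(c)$ otherwise. Then
$$H_t:=\sum_{c\in J_t}\frac{\mu(c)e_t(c)}{\varepsilon\sigma_t(c)}\le4\Lambda N^{1/15}D_t+3N^{-2},\qquad\text{so}\qquad\sum_tH_t^2\le N^{-1/20}.\tag{5}$$

Independently for each $t<n$, let
$$\widetilde L_t(x)=L_t(x)+\varepsilon\big(\langle\hat g_t,x-q_t\rangle+\hat\xi_t\Delta_t\big).$$
Here $(\hat g_t,\hat\xi_t)$ is a standard Gaussian vector, conditioned on having norm at most $\Lambda$ and on
$$|\widetilde L_t(c)|\ge\frac{e_t(c)}{8kH_t}\quad\text{for all }c\in J_t.\tag{6}$$
Before conditioning, $\widetilde L_t(c)$ has standard deviation $\varepsilon\sigma_t(c)$. Since $2k\mu(c)\ge1$, condition (6) fails with probability at most $1/4$. So the conditioning multiplies probabilities by at most $2$.

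The function $\widetilde L_t$ is $2\Lambda$-Lipschitz, and $|\widetilde L_t-L_t|\le\varepsilon\Lambda\sigma_t$. The tree first tests $\widetilde L_1,\widetilde L_2,\dots$ in order. A point lies in *cell* $b$ if its first positive test is $\widetilde L_b$, and in cell $n$ if it has none. By (2), cell $b$ contains $q_b$.

Next we split each cell $b$. Let $\lambda_0$ be dyadic in $[\rho/(2\Lambda k),\rho/(\Lambda k)]$, and let $\beta=\sqrt N/(16k)$. For each coordinate $i$ and each dyadic *level* $\lambda\in[\lambda_0,1]$, take the hyperplanes $x_i\in\theta+\lambda\mathbb Z$. The offset $\theta$ is uniform in $[0,\lambda)$, conditioned on the hyperplanes being at distance at least $\lambda/8$ from $q_b$ and at least $\beta\lambda$ from $B_b$. Since $|B_b|\le2k/\sqrt N$, this excludes at most half of the offsets. All offsets are independent of each other and of the perturbations.

Process these hyperplanes in order of decreasing level, using a hyperplane at a node only if it separates two centers of that node. The resulting tree has property 1. For every dyadic $\lambda$ it also satisfies:

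**(G)** If $x$ and a center $c'$ lie in the same cell, and no grid hyperplane of that cell of level at least $\lambda$ separates them, then all centers in the leaf of $x$ are within $\max(\Lambda\lambda,\rho/k)$ of $c'$.

**Step 4: Bounding the cost.** Let $x$ lie in cell $b$. Write $c=c_x$, $r=r_x$ and $R=\mathrm{dist}(c,Q)$.

*A bound for all points.* We claim that
$$\mathrm{err}(x)\le M'(r+R)+\rho/k.\tag{7}$$
Let $q$ be the anchor nearest to $x$, and let $\delta=|x-q|\le r+R$. The case $\delta=0$ follows from (G). Otherwise, apply Lemma 1 with the dyadic $s\in(144\Lambda P\delta,288\Lambda P\delta]$.

If $t_2<n$, then $\widetilde L_\tau(q)\ge s/(72P)>2\Lambda\delta$, so $\widetilde L_\tau(x)>0$. Thus $b\le t_2$ in all cases. If $b<t_2$, then $\widetilde L_b(x)>0$, while (2) gives $\widetilde L_b(q_{t_2})\le-|q_b-q_{t_2}|/(12P)$. Hence $|q_b-q_{t_2}|\le24\Lambda P|x-q_{t_2}|$. It follows that $|x-q_b|\le\widetilde O(P^2M)\delta$.

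No level above $8|x-q_b|$ separates $x$ from $q_b$, so (G) gives (7).

*Substitute centers.* Only $O(N^4)$ values of $\zeta$ occur in Lemma 3, because $\rho/P\le z\le1+\Lambda$. Take such a $\zeta$, a cell index $b$, and a point $p\in\mathcal N_\zeta$. Partition the centers within $N^{1/20}\zeta$ of $p$ by the grid hyperplanes of cell $b$ of level at least $mN^{1/20}\zeta$. Call the parts *pieces* for cell $b$.

For a given coordinate and level $\lambda$, at most one hyperplane meets this ball, and this has probability at most $4N^{1/20}\zeta/\lambda$. By independence, the ball has at most $e^8$ pieces in expectation. The expected total number of pieces is therefore $N^{O(1)}$.

Let $\kappa\in(0,1)$. Say that a center $c'$ *borders* cell $b$ if $\widetilde L_i(c')\le\kappa\varepsilon\sigma_i(c')$ for all $i<b$ and, when $b<n$, also $\widetilde L_b(c')>-\kappa\varepsilon\sigma_b(c')$. Let $\mathcal E$ be the event that, for all $b$, every piece for cell $b$ that contains a center bordering cell $b$ also contains a center lying in cell $b$.

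Fix the grids and a piece. Replace $\kappa$ by $0$ in the bordering constraints, one constraint at a time. If the piece violates $\mathcal E$, then tightening some constraint $i$ eliminates its last feasible centers. Consider the centers of the piece that satisfy all the other constraints at that moment. This set is independent of $\widetilde L_i$. The minimum of $\widetilde L_i/(\varepsilon\sigma_i)$ over it, or the maximum if $i=b$, must lie in a fixed interval of length $\kappa$.

By Fact 4 this has probability at most $2\kappa\Lambda$. A union bound over $i$ and the pieces gives $\Pr(\mathcal E)\ge1/2$ for some $\kappa=N^{-O(1)}$.

*Points close to their centers.* Call $x$ *tight* if $2\Lambda r\le\kappa\varepsilon\max(R,\rho/P)$. If $x$ is not tight, (7) gives $\mathrm{err}(x)\le N^{O(1)}r$. Such points contribute at most $N^{O(1)}W$ in total.

Let $x$ be tight. Every $\sigma_i(c)$ is at least $\max(R,\rho/P)$, so $c$ borders cell $b$. By (2) and (4), either $c=q_b$ or $c\in B_b$.

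Let $S$ be the largest level at which the grid of cell $b$ separates $x$ from $c$, or $0$ if there is none. In coordinate $i$, separation at level $\lambda$ requires $\beta\lambda\le|x_i-c_i|$ and has probability at most $2|x_i-c_i|/\lambda$. Conditioning on the perturbations and summing over levels and coordinates gives
$$\mathbb ES^2\le4r^2/\beta.\tag{8}$$

If $c$ lies in cell $b$ but is separated from $x$, then $\mathrm{err}(x)\le2\Lambda S$ by (G).

If $c$ lies in another cell, let $t\le b$ be the first cut separating it from $x$. Then $|\widetilde L_t(c)|\le2\Lambda r$, so $c\in J_t$. We claim that on $\mathcal E$,
$$\mathrm{err}(x)\le e_t(c)+2\Lambda S.\tag{9}$$
For wild $c$ this follows from (7). Otherwise, (4) and Lemma 3 place $c$ in a piece for cell $b$ with $\zeta<2z_t(c)$. On $\mathcal E$, this piece contains a center $c'$ in cell $b$. We have $|c-c'|\le2N^{1/20}\zeta$, and no level above $\max(S,mN^{1/20}\zeta)$ separates $x$ from $c'$. Now (G) gives (9).

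For $c\in J_t$, the event $|\widetilde L_t(c)|\le2\Lambda r$ has probability at most $4\Lambda r/(\varepsilon\sigma_t(c))$. By (6), it is impossible unless $e_t(c)\le16\Lambda kH_tr$. Hence
$$e_t(c)^2\Pr\big(|\widetilde L_t(c)|\le2\Lambda r\big)\le64\Lambda^2kH_t\,\frac{e_t(c)}{\varepsilon\sigma_t(c)}\,r^2 .$$
Summing over $x$ and $t$ gives at most $64\Lambda^2kW\sum_tH_t^2$. Together with (5), (8) and (9), this yields
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{x\text{ separated}}\mathrm{err}(x)^2\Big]\le\big(N^{O(1)}+\widetilde O(kN^{-1/2})+\widetilde O(kN^{-1/20})\big)W.$$
Since $\Pr(\mathcal E)\ge1/2$, some outcome has property 3 with $\eta=a/30$.

Finally, any point within $r\le\rho/k^4$ of a center $c$ is tight with respect to $c$. The margins in (6) are at least $\rho/(8kP)>2\Lambda r$. The grid margins are at least $\beta\lambda_0>r$. So the point is never separated from $c$, which is property 2. $\blacksquare$

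### B.1 Proofs of helper lemmas

#### B.1.1 Proof of Lemma 1

Condition on $Q$ and on the order $q_1,\dots,q_n$. We may assume that $n\le2N$, that the anchors are more than $\rho$ apart, and that all $\gamma(\Gamma_t)\ge1/P$. The candidate directions are now independent Gaussians conditioned on their cones.

Fix $q=q_{t_0}$ and $s$ with $t_2<n$, and translate $q$ to the origin. Let $t_1$ be the last index with $|q_{t_1}|\le s$, so that $t_0\le t_1\le t_2$. A candidate at step $t$ *succeeds* if $\langle g,q_t\rangle\le\Delta/4$. A step succeeds if both its candidates do.

**One success suffices.** Suppose a candidate at a step $\tau\in[t_1,t_2]$ succeeds and satisfies (1). Let $q'$ be the highest anchor of $Q_{\tau+1}$ in its direction, and put $u=-\langle g,q'\rangle$. Then $u\ge3\Delta/4$, and hence $u\ge|q'|/P>s/P$. Moreover,
$$\ell(0)\ge u-\tfrac23\Delta\ge u/9,\qquad\sigma(0)\le|q'|+|q'-q_\tau|+\Delta\le4Pu.$$
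These give the inequality in the lemma.

If $t_1=t_0$, then step $t_0$ always succeeds. So assume $t_0<t_1$.

**A log-concave function for each step.** For $t_1\le t\le t_2+1$ define
$$V_t(u)=\gamma\{f_t\le u\},\qquad V_t=V_t(0),\qquad Y_t=\int(-f_t)_+\,d\gamma .$$
These are nondecreasing in $t$. Since $f_{t_1}<0$ almost everywhere on $\Gamma_{t_0}$, we have $V_{t_1}\ge1/P$ and $Y_{t_1}>0$. Since $f_{t_1}(g)\ge\langle g,q_{t_1}\rangle$, we have $Y_{t_1}\le s$.

All anchors in $Q_{t_2+1}$ have norm greater than $Ms$. So $f_{t_2+1}\le-Ms/(4NP)$ on $\Gamma_{t_0}$, outside a set of measure at most $1/(2P)$. Thus
$$Y_{t_2+1}/Y_{t_1}\ge M/(8NP^2).\tag{10}$$

By Fact 1, the function
$$h_t(u)=V_{t+1}(u)-V_t(u)=\gamma\{g:f_{t+1}(g)\le u<\langle g,q_t\rangle\}$$
is log-concave. It satisfies $\int_{\mathbb R}h_t=\int_{\Gamma_t}\Delta\,d\gamma$ and $\int_{-\infty}^0h_t=Y_{t+1}-Y_t$. Put $b_t=\int_0^\infty h_t\big/\int_{\mathbb R}h_t$.

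If a candidate fails, at least a quarter of the interval $[f_{t+1}(g),\langle g,q_t\rangle)$ is positive. Hence $\mathbb E[\Delta\mathbf 1_{\rm fail}]\le4b_t\,\mathbb E\Delta$. The gap $\Delta$ is concave on $\Gamma_t$. By Fact 2, the candidate fails with probability at most $\lambda+4b_t/\lambda$ for every $\lambda>0$. Therefore
$$\Pr(\text{step }t\text{ fails})\le8\sqrt{b_t}.\tag{11}$$

**Growth of $Y_t$ makes success likely.** For $i<j$, put $y=Y_j/Y_i$, $v=V_j/V_i$ and $u=2Y_i/V_i$. Markov's inequality gives $V_i(-u)\le V_i/2$. Fact 2, applied to $-f_j$ on $\{f_j\le0\}$, gives $V_j-V_j(-u)\le uV_j^2/Y_j=2V_iv^2/y$. So whenever $y\ge8v^2$,
$$\sum_{t=i}^{j-1}\big(h_t(-u)-h_t(0)\big)\ge V_i/4.\tag{12}$$
We use (12) in two ways.

(a) *A single step, $j=i+1$.* Suppose $y\ge8v^2$. Since $h_i\le V_j$, (12) gives $h_i(0)\le(1-\frac1{4v})h_i(-u)$. Log-concavity then gives $h_i(w)\le V_je^{-w/(4vu)}$ for $w\ge0$. Thus $\int_0^\infty h_i\le8v^2Y_i$ and $b_i\le16v^2/y$. This last bound is trivial if $y<8v^2$. By (11), the step fails with probability at most $32v/\sqrt y$.

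(b) *A range with $y\ge16$ and $v\le1+2^{-10}$.* Here $\sum_th_t(0)=V_j-V_i\le2^{-10}V_i$. By (12), some $t$ has $h_t(-u)>0$ and $h_t(0)\le2^{-8}h_t(-u)$. Log-concavity gives $h_t(w)\le2^{-8}h_t(w-u)$ for $w\ge0$, so $b_t\le2^{-8}$. By (11), this step fails with probability at most $1/2$.

Starting from $t_1$, divide the steps greedily into blocks $[i,j)$, where $j$ is the first index with $Y_j\ge16Y_i$. Discard a final incomplete block. We claim that all steps of a block fail with probability at most $y^{-1/28}v^{1024}$.

- If $y\ge2^{28}$, apply (a) to the last step, whose $Y$-ratio is at least $y/16$. This gives the bound $128v/\sqrt y\le vy^{-1/4}$.
- If $y<2^{28}$ and $v\le1+2^{-10}$, apply (b).
- In the remaining case the claimed bound is at least $1$.

The blocks are independent. By (10), all steps in $[t_1,t_2]$ fail with probability at most $(M/(128NP^2))^{-1/28}P^{1024}$. This is at most $N^{-10}$ for a suitable $M=N^{O(1)}$.

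If $s<\rho$ then $t_1=t_0$, and if $s\ge1$ then $t_2=n$. A union bound over the remaining $O(N^5)$ pairs $(q,s)$ completes the proof. $\blacksquare$

#### B.1.2 Proof of Lemma 2

**Caps have small mass.** The *cap* of a candidate at step $t$ is $\{c\in U_t:\langle g,c\rangle>f_{t+1}(g)\}$. The cap at step $n$ is $U_n$. We show that each cap has mass above $\Lambda^2/N$ with probability at most $e^{-\Lambda^2/8}$.

Fix $g_1,g_2,\dots$ and reveal the anchors lazily. At step $t$, scan the unrevealed centers in decreasing order of $\langle g_t,\cdot\rangle$ until an anchor appears. This anchor is $q_t$. The centers unrevealed before step $t$ are those of $U_t\cup Q_t$, and their sampling coins are still independent.

Suppose the cap of the first candidate, or the cap at step $n$, has mass above $\Lambda^2/N$. Then the shortest prefix of the scanning order whose sampling probabilities sum to more than $\Lambda^2$ contains at most one anchor. A Chernoff bound gives the claim. The second candidate has the same law as the first given $\mathcal F_t$.

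Call a candidate *bad* if its cap has mass above $\Lambda^2/N$ or if $|\xi|>\Lambda/6$. This has probability at most $k^{-10}$. Let $p_t(c)=\Pr(\ell(c)>0\mid\mathcal F_t)$ for a candidate $\ell$ at step $t$. Call step $t$ *regular* if
$$n\le2N,\qquad\gamma(\Gamma_t)\ge1/P,\qquad\sum_{c\in U_t}\mu(c)p_t(c)\le2\Lambda^2/N.$$
Regularity is $\mathcal F_t$-measurable. The last sum is at most $\Lambda^2/N+\Pr(\text{bad}\mid\mathcal F_t)$. So w.h.p. no candidate is bad and all steps are regular.

**Density at a cut.** We claim that at a regular step, for $\varepsilon\le s\le\sqrt\varepsilon$,
$$\Pr\big(|\ell(c)|\le s\,z(c)\mid\mathcal F_t\big)\le O(\Lambda^2s)\big(p_t(c)+k^{-10}\big).\tag{13}$$

We first prove a one-dimensional estimate. Let $Z$ be standard normal, and let $I$ be $\mathbb R$ or a half-line unbounded above. Let $F$ increase on $I$ at rate at least $1$. Then for $\delta\le1/\Lambda$,
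$$\Pr(Z\in I,\ |F(Z)|\le\delta)\le O(\Lambda\delta)\big(\Pr(Z\in I,\ F(Z)>0)+e^{-\Lambda^2/2}\big).\tag{14}$$
Indeed, let $w_0$ be the infimum of $\{|F|\le\delta\}$. This set lies in $[w_0,w_0+2\delta]$, and $F>0$ beyond $w_0+\delta$. If $|w_0|\le\Lambda$, the normal density varies by a constant factor on $[w_0,w_0+2/\Lambda]$. Otherwise it is $O(e^{-\Lambda^2/2})$ there. Either case gives (14).

Let $y$ be the projection of $c$ onto $\mathcal K_t$, and let $D=|c-y|$. The event in (13) implies that $|\ell(c)|\le2s\Delta$, or that $D>0$ and $|\ell(c)|\le2sD$.

For the first event, apply (14) in the variable $\xi$, in which $\ell(c)$ has slope $\Delta/\Lambda$.

For the second, let $w=(c-y)/D$. Then $\langle w,c-q_t\rangle=D$, and $\langle w,q-q_t\rangle\le0$ for all $q\in Q_{t+1}$. Moving $g$ in direction $w$ therefore stays in $\Gamma_t$ and does not decrease $\Delta$. If $\xi\ge-\Lambda/2$, it increases $\ell(c)$ at rate at least $D$. Apply (14) on each line parallel to $w$, integrate, and divide by $\gamma(\Gamma_t)\ge1/P$. The event $\xi<-\Lambda/2$ has probability below $sk^{-10}$. This proves (13).

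In particular, at regular steps,
$$\mathbb E[\varphi(c)\mid\mathcal F_t]\le\Lambda^4\big(p_t(c)+k^{-10}\big).\tag{15}$$
Also, the set $\mathcal Z$ of centers near some candidate at a regular step has $\mathbb E\mu(\mathcal Z)\le N^{-8}$.

**Centers in $U_t$.** At a regular step, (15) shows that each candidate's sum $\sum_{c\in U_t}\mu(c)\varphi(c)$ has conditional mean $O(\Lambda^6/N)$. It thus exceeds $N^{-1/4}$ with conditional probability $\widetilde O(N^{-3/4})$, independently for the two candidates. So w.h.p. the following hold:

- No step has both sums above $N^{-1/4}$.
- At most $N^{0.3}$ steps are exceptional.
- The sums of all candidates add up to at most $\Lambda^7$.

The contributions of $U_t$ to $D_t$ therefore have sum of squares at most $\Lambda^7N^{-1/4}$.

**The other centers.** Let $E_t=A_t\setminus U_t$. Let $I_t$ indicate that steps $1,\dots,t$ are regular, no earlier candidate is bad, and at most $N^{0.3}$ earlier steps are exceptional. Both $E_t$ and $I_t$ are $\mathcal F_t$-measurable, and w.h.p. all $I_t$ equal $1$.

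Suppose $I_t=1$ and $c\in E_t\setminus\mathcal Z$. Every earlier step whose first candidate is positive at $c$ must be exceptional, because $c\in A_t$. This includes the step at which $c$ left the sets $U_i$, and $c$ lies in the first candidate's cap at that step. These centers thus have total mass at most $N^{0.3}\Lambda^2/N$. Writing $\ell_t$ for the first candidate, we obtain
$$\sum_tI_t\,\mu\{c\in E_t:\ell_t(c)>0\}\le(N^{0.3}+1)\frac{N^{0.3}\Lambda^2}N+2N\mu(\mathcal Z).$$

Take expectations and apply (15). The total of $I_t\sum_{c\in E_t}\mu(c)\varphi(c)$, over all steps and both candidates, has mean $\widetilde O(N^{-0.4})$. W.h.p. it is at most $N^{-1/4}$. Hence
$$\sum_tD_t^2\le2\Lambda^7N^{-1/4}+2N^{-1/2}\le N^{-1/5}.$$

Finally, each center of $B_t$ lies in $\mathcal Z$, in the first candidate's cap at an exceptional step, or in the cap used at step $t$. So w.h.p. $\mu(B_t)\le N^{-7}+(N^{0.3}+1)\Lambda^2/N\le N^{-1/2}$ for all $t$. $\blacksquare$

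#### B.1.3 Proof of Lemma 3

Put $\omega=\varepsilon/(M'N^4)$. Fix a step $t$ and a center $c$, and condition on $\mathcal F_t$. Let $y$ be the projection of $c$ onto $\mathcal K_t$, and define the convex sets
$$\Omega(u)=\{g\in\Gamma_t:\langle g,q_t-y\rangle\le u\}.$$
For a candidate with direction $g$, the value $u_0=\langle g,q_t-y\rangle$ satisfies $\gamma(\Omega(u_0))<\omega\gamma(\Gamma_t)$ with conditional probability at most $\omega$. Call $c$ wild if this happens for some candidate. By Markov's inequality, w.h.p. the wild centers have mass at most $N^2\omega$, as required.

Now assume $n\le 2N$ and (1), and let $c$ be near a candidate at step $t$ and not wild. By (3), $u_0\le2\Lambda\zeta$. So $\Omega=\Omega(2\Lambda\zeta)$ has measure at least $\omega'=\omega/P$. Let $G$ be Gaussian conditioned on $\Omega$, and define $\|v\|=\mathbb E|\langle G,v\rangle|$. Since the normal density is bounded, $\|v\|\ge\omega'|v|/4$.

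**There are few thin directions.** Let $\alpha=N^{-1/30}$. Let $E$ be the span of the eigenvectors of $\mathbb EGG^\top$ with eigenvalue below $\alpha^2$, and let $j=\dim E$. With probability at least $1/2$, the projection of $G$ onto $E$ has norm at most $\alpha\sqrt{2j}$. This event has Gaussian measure at most $(O(\alpha))^j$. Hence $(O(\alpha))^j\ge\omega'/2$, and $j$ is at most an absolute constant $j_0$.

By Fact 3, $\|v\|\ge c_0\alpha|v^\perp|$, where $v^\perp$ is the component of $v$ orthogonal to $E$.

**A sparse approximation.** Write $y-q_t=\sum_ia_iv_i$, where $a_i\ge0$ and the $v_i$ are the unit vectors from $q_t$ towards the anchors of $Q_{t+1}$. All $\langle G,v_i\rangle$ are nonpositive, so
$$\sum_ia_i\|v_i\|=\mathbb E\langle G,q_t-y\rangle\le2\Lambda\zeta.$$

Minimize $\sum_ia_i'\|v_i\|$ over $a'\ge0$, subject to $\sum_ia_i'v_i$ and $y-q_t$ having the same projection onto $E$. This linear program has $j$ equality constraints, so it has an optimal solution with at most $j$ nonzero entries. These entries are at most $8\Lambda\zeta/\omega'$. The point $y'=q_t+\sum_ia_i'v_i$ satisfies
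$$|y-y'|\le\sum_i(a_i+a_i')|v_i^\perp|\le\frac{4\Lambda\zeta}{c_0\alpha}.$$

Let $\mathcal N_\zeta$ consist of all points $q+\zeta\sum_in_iv_i$ of the following form. The point $q$ is an anchor, the sum has at most $j_0$ terms, each $v_i$ is a unit vector from $q$ towards another anchor, and each $n_i$ is an integer in $[0,8\Lambda/\omega']$. This set is determined by $Q$ and has size $N^{O(1)}$. Rounding the $a_i'$ down to multiples of $\zeta$ gives
$$\mathrm{dist}(c,\mathcal N_\zeta)\le\zeta+\frac{4\Lambda\zeta}{c_0\alpha}+j_0\zeta\le N^{1/20}\zeta.\qquad\blacksquare$$
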